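# Domain Adaptation with a Learned Transform and Divergence: An Additive Chain Rule and Sharp Bounds for Every Hypothesis Class

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheng et al. (2026) bound the target risk in unsupervised domain adaptation (UDA) by a source term, an $f$-divergence discrepancy with a monotone transform $\tau$, and an ideal-hypothesis residual. Their algorithm learns $f$ and $\tau$, but their finite-sample guarantee fixes both in advance and needs a bounded loss. We reduce the source term and the residual, and prove a bound that holds simultaneously for all hypotheses, divergences and monotone transforms. It allows unbounded losses and has no source complexity term. The main ingredient is an additive chain rule: the Rademacher complexity of learning a hypothesis and a transform together is at most that of learning the hypothesis alone, plus a universal constant times that of learning the transform for the worst single hypothesis. From it we determine, up to universal constants, the uniform estimation error of the transformed risks for every class, distribution and sample size. The same result closes the logarithmic gap in the known bounds on the empirical max-sliced 1-Wasserstein distance in Banach spaces.

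## 1. Introduction

In UDA, a predictor is trained on labeled source data and unlabeled target data, and is evaluated on the target. Its guarantees usually rest on a discrepancy that compares the disagreements of hypotheses in the two domains (Ben-David et al., 2010; Mansour et al., 2009; Zhang et al., 2019).

Acuna et al. (2021) built such discrepancies from the variational form of an $f$-divergence. Wang and Mao (2024) added an affine transform of the loss. Following Birrell et al. (2022), Cheng et al. (2026) allowed any monotone Lipschitz transform $\tau$, and proposed to learn it together with $f$.

Their target-risk bound (their Theorem 3.2, with sample version Theorem 3.6) has two weaknesses. First, its source term contains a supremum over all critics, which can make the bound trivial even for identical domains. Second, the sample version uses the contraction lemma for one fixed pair $(f,\tau)$, so it does not cover a learned pair.

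Existing chain rules address the second weakness only in part. For the class of all Lipschitz transforms, the result of Chu and Raginsky (2023) requires bounded functions and multiplies the complexity by an unspecified constant. For unbounded functions, the general upper and lower bounds of Boedihardjo (2024) differ by a factor of up to $\sqrt{\ln n}$.

We show that the two costs of learning add. For every class of loss functions $g$, and up to universal constants,

$$
\mathbb E\sup_{g,\tau}\big|(\widehat{\mathbb P}-\mathbb P)\,\tau\circ g\big|
\;\asymp\;
\mathbb E\sup_{g}\big|(\widehat{\mathbb P}-\mathbb P)g\big|
+\sup_g\mathbb E\sup_{\tau}\big|(\widehat{\mathbb P}-\mathbb P)\,\tau\circ g\big|,
$$

where $\tau$ ranges over nondecreasing 1-Lipschitz maps. In the last term, the supremum over $g$ is outside the expectation.

**Contributions.** (i) We tighten the population bound and remove its Lipschitz assumption (Theorem 3.1). (ii) We prove the additive chain rule and the equivalence above (Theorems 3.4 and 3.6). (iii) We obtain a target-risk bound that is uniform in $(h,f,\tau)$ (Theorem 3.7), and show that its sampling term cannot be reduced (Proposition 3.9). (iv) We control the error of the empirical discrepancy under arbitrary selection of $f$ and $\tau$ (Corollary 4.1).

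## 2. The Transformed Discrepancy and Loss Distributions

This section fixes notation and recalls the bounds to be improved.

The domains are $\mathbb P_s,\mathbb P_t$, with labeling functions $f_s,f_t$. The empirical measures $\widehat{\mathbb P}_s,\widehat{\mathbb P}_t$ come from i.i.d. samples of sizes $n_s,n_t$. The loss $\ell$ is symmetric, satisfies the triangle inequality, and takes values in $K=[0,B]$ or $K=[0,\infty)$. We write $\ell(h,h')$ for $x\mapsto\ell(h(x),h'(x))$. For a map $\phi$ on $K$, let

$$R^\phi_{\mathbb P_t}(h)=\mathbb E_{\mathbb P_t}\phi(\ell(h,f_t)),$$

and similarly for the source. We omit $\phi$ when it is the identity. Let $h^*\in\mathcal H$ minimize $R_{\mathbb P_s}+R_{\mathbb P_t}$. The proofs use only that $h^*$ is independent of the samples. Hypothesis and loss classes are countable, to avoid measurability issues, and individual losses and transformed losses are integrable.

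Let $f:(0,\infty)\to\mathbb R$ be convex with $f(1)=0$. Its conjugate $f^*(v)=\sup_{u>0}\{uv-f(u)\}$ is nondecreasing. We call $(f,\tau)$ *admissible* if $\tau$ is nondecreasing and $\psi:=f^*\circ\tau$ is finite on $K$. Cheng et al. (2026) define

$$
\mathcal D^{h,\mathcal H}_{f,\tau}\{\mathbb P_t\|\mathbb P_s\}
=\sup_{h'\in\mathcal H}\big\{\mathbb E_{\mathbb P_t}\tau(\ell(h,h'))-\mathbb E_{\mathbb P_s}\psi(\ell(h,h'))\big\}.
$$

For $L_1$-Lipschitz $\tau$, their population bound is

$$
R^\tau_{\mathbb P_t}(h)\le \tilde R_{\mathbb P_s}(h)+\mathcal D^{h,\mathcal H}_{f,\tau}\{\mathbb P_t\|\mathbb P_s\}
+L_1\big(R_{\mathbb P_s}(h^*)+R_{\mathbb P_t}(h^*)\big),\tag{1}
$$

where $\tilde R_{\mathbb P_s}(h)=\sup_{h'}\{\mathbb E_{\mathbb P_s}\psi(\ell(h,h'))+L_1R_{\mathbb P_s}(h')\}$.

Their sample version assumes bounded losses and a fixed pair $(f,\tau)$ with $f^*$ $L_2$-Lipschitz. It uses empirical measures in the first two terms of (1) and adds

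$$
2L_1(1+2L_2)\widehat{\mathcal R}_{n_s}(\mathcal L_{\mathcal H})+2L_1\widehat{\mathcal R}_{n_t}(\mathcal L_{\mathcal H})
+O\Big(\sqrt{\tfrac{\ln(1/\delta)}{n_s}}+\sqrt{\tfrac{\ln(1/\delta)}{n_t}}\Big).\tag{2}
$$

Here $\widehat{\mathcal R}_n(\mathcal G)=\frac1n\mathbb E_\varepsilon\sup_{g\in\mathcal G}\sum_i\varepsilon_ig(x_i)$, with independent uniform signs $\varepsilon_i$. Their loss class $\mathcal L_{\mathcal H}$ contains both

$$\mathcal G_*=\{\ell(h,h^*):h\in\mathcal H\}\quad\text{and}\quad\mathcal G_\Delta=\{\ell(h,h'):h,h'\in\mathcal H\}.$$

To treat all transforms together, we compare distributions of losses. Let $\mathcal T$ be the set of nondecreasing 1-Lipschitz maps on $[0,\infty)$ that vanish at $0$. For laws on $\mathbb R$ with finite means, set

$$
W^+(\mu,\mu')=\int\big(\mu(u,\infty)-\mu'(u,\infty)\big)_+\,du.
$$

The 1-Wasserstein distance is $W_1(\mu,\mu')=W^+(\mu,\mu')+W^+(\mu',\mu)$. A *modulus* of a nondecreasing map $\phi$ is a concave nondecreasing $\omega_\phi:[0,\infty)\to[0,\infty)$ such that $\phi(v)-\phi(u)\le\omega_\phi(v-u)$ for $v\ge u$. An $L$-Lipschitz map has modulus $r\mapsto Lr$.

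**Lemma 2.1.** *For laws on $K$, we have $W^+(\mu,\mu')=\sup_{\tau\in\mathcal T}\int\tau\,d(\mu-\mu')$. Moreover, for every nondecreasing $\phi$ with modulus $\omega_\phi$,*

$$\int\phi\,d\mu\le\int\phi\,d\mu'+\omega_\phi\big(W^+(\mu,\mu')\big).$$

## 3. Unsupervised Domain Adaptation with a Learned Transform

We first tighten (1), and then determine the cost of passing to samples. All proofs are in Appendix B.

### 3.1. Population Risk Bound

Define the source term $Q_{\mathbb P}(h)=\mathbb E_{\mathbb P}\psi(\ell(h,h^*))$.

**Theorem 3.1.** *Let $(f,\tau)$ be admissible, and let $\phi\le\tau$ be nondecreasing with modulus $\omega_\phi$. For every $h\in\mathcal H$,*

$$
R^\phi_{\mathbb P_t}(h)\le Q_{\mathbb P_s}(h)+\mathcal D^{h,\mathcal H}_{f,\tau}\{\mathbb P_t\|\mathbb P_s\}+\omega_\phi\big(R_{\mathbb P_t}(h^*)\big).\tag{3}
$$

*For $\mathbb P\in\{\mathbb P_s,\widehat{\mathbb P}_s\}$, each of the following holds whenever its right side is defined:*

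$$
Q_{\mathbb P}(h)\le R^\psi_{\mathbb P}(h)+\omega_\psi\big(R_{\mathbb P}(h^*)\big),
\qquad
Q_{\mathbb P}(h)\le\tilde R_{\mathbb P}(h)-L_1R_{\mathbb P}(h^*).\tag{4}
$$

*Remark 3.2 (Interpretation).* Taking $\phi=\tau$ and the second estimate in (4) improves (1) by at least $2L_1R_{\mathbb P_s}(h^*)$. Taking $\phi(u)=u$ bounds the untransformed risk. The first estimate in (4) removes the supremum from the source term.

The gain can be as large as possible. Using the same critic in both suprema shows that the right side of (1) is at least $\sup_{h'}\mathbb E_{\mathbb P_t}\tau(\ell(h,h'))$. For the binary 0–1 loss and a class closed under complements, this is the trivial value $\tau(1)$.

In contrast, take $K=[0,1]$, $\tau(u)=u$ and $f(u)=(u-1)_+$, so that $\psi(u)=u$. Then (3)–(4) give the disparity-discrepancy bound of Zhang et al. (2019). That bound vanishes for a perfect hypothesis on identical domains, and it is never larger than the bound in Theorem 4.1 of Wang and Mao (2024).

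*Example 3.3 (A nonlinear transform can beat all affine ones).* Use the absolute loss on $[0,1]$, and fix $p\in(0,1)$. Let $\mathcal H=\{h,h^*,h'\}$, with $h\equiv0$ and $f_s=f_t=h^*$. On the source, $h^*$ is Bernoulli$(p)$ and $h'\equiv p$. On a disjoint target support, $h^*\equiv0$ and $h'\equiv1$.

If $\tau$ is affine, then $\psi$ is convex, so $Q_{\mathbb P_s}(h)\ge\psi(p)$. The critic $h'$ then makes (3) at least $\tau(1)$ for every $f$. The two earlier bounds in Remark 3.2 are likewise at least $1$. For $\tau(u)=\min\{u/p,1\}$ and $f(u)=(u-1)_+$, however, the discrepancy is zero and (3) gives $R_{\mathbb P_t}(h)\le p$.

### 3.2. Finite-Sample Generalization Bounds

The example motivates searching over all monotone transforms. To measure the cost, consider a class $\mathcal G$, a law $\mathbb P$, and the empirical measure $\widehat{\mathbb P}$ of $n$ points.

**An additive chain rule.** For nonnegative functions, define the largest empirical Lorentz norm

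$$\widehat\Lambda(\mathcal G)=\sup_{g\in\mathcal G}\int_0^\infty\sqrt{\widehat{\mathbb P}(g>u)}\,du.$$

**Theorem 3.4.** *Let $C_0=2600$. For every sample and every class of nonnegative functions that is bounded on that sample,*

$$
\max\Big\{\widehat{\mathcal R}_n(\mathcal G),\frac{\widehat\Lambda(\mathcal G)}{2\sqrt{2n}}\Big\}
\le\widehat{\mathcal R}_n(\mathcal T\circ\mathcal G)
\le\widehat{\mathcal R}_n(\mathcal G)+C_0\frac{\widehat\Lambda(\mathcal G)}{\sqrt n}.
$$

*In particular,*

$$\widehat{\mathcal R}_n(\mathcal T\circ\mathcal G)\le\widehat{\mathcal R}_n(\mathcal G)+2\sqrt2\,C_0\sup_{g\in\mathcal G}\widehat{\mathcal R}_n(\mathcal T\circ\{g\}).$$

The remainder involves one function at a time. It uses neither a common range nor a common tail envelope, and this is why the estimate is two-sided for every class.

**Rademacher complexity bounds.** Write $g_\#\mathbb P$ for the law of $g$, and put

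$$
\Delta^+(\mathcal G)=\sup_gW^+(g_\#\mathbb P,g_\#\widehat{\mathbb P}),\qquad
\Delta^-(\mathcal G)=\sup_gW^+(g_\#\widehat{\mathbb P},g_\#\mathbb P).
$$

For nonnegative classes, also put $\mathcal R_n=\mathbb E\widehat{\mathcal R}_n$ and

$$
\mathcal J_n(\mathcal G)=\sup_g\int_0^\infty\min\Big\{\mathbb P(g>u),\sqrt{\tfrac{\mathbb P(g>u)}n}\Big\}du,
\qquad
M_n(\mathcal G)=\mathbb E\max_{i\le n}\sup_gg(x_i).
$$

**Lemma 3.5.** *Let $\mathcal G$ consist of nonnegative functions, and fix either sign.*

*(a) If the functions are bounded by $B$, then with probability at least $1-\delta$,*

$$
\Delta^\pm(\mathcal G)\le2\widehat{\mathcal R}_n(\mathcal G)+\frac{2C_0\widehat\Lambda(\mathcal G)}{\sqrt n}+3B\sqrt{\frac{\ln(2/\delta)}{2n}}.\tag{5}
$$

*(b) Without boundedness, for every $\eta\in(0,1]$,*

$$
\mathbb E\Delta^\pm(\mathcal G)\le(2+\eta)\mathcal R_n(\mathcal G)+3C_0\mathcal J_n(\mathcal G)+\frac{9C_0^2M_n(\mathcal G)}{\eta n}.\tag{6}
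$$

**A characterization for every class.** The cost of learning the hypothesis alone, and that of learning the transform alone, are

$$
U_n(\mathcal G)=\mathbb E\sup_g\big|\mathbb E_{\widehat{\mathbb P}}g-\mathbb E_{\mathbb P}g\big|,
\qquad
V_n(\mathcal G)=\sup_g\mathbb E\,W_1(g_\#\widehat{\mathbb P},g_\#\mathbb P).
$$

Lemma A.2 expresses $V_n$ through a one-dimensional integral, up to a factor of two.

**Theorem 3.6.** *There is a universal constant $C$ such that, for every $\mathbb P$, every $n$ and every class $\mathcal G$ of real integrable functions,*

$$
\max\{U_n,V_n\}\le\mathbb E\sup_{g\in\mathcal G}W_1(g_\#\widehat{\mathbb P},g_\#\mathbb P)\le C\,(U_n+V_n).
$$

*The middle term is $O(n^{-1/2})$ if and only if $U_n=O(n^{-1/2})$ and*

$$\sup_g\int\sqrt{\mathbb P(g>u)\,\mathbb P(g\le u)}\,du<\infty.$$

By Lemma 2.1, this proves the equivalence displayed in the introduction.

**The target-risk bound.** We can now state the main result. The quantities attached to $\mathcal G_*$ refer to the target domain, with $n=n_t$.

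**Theorem 3.7 (Main bound).** *For every pair of samples, simultaneously for all $h\in\mathcal H$, all admissible $(f,\tau)$, and all nondecreasing $\phi\le\tau$ with modulus $\omega_\phi$,*

$$
R^\phi_{\mathbb P_t}(h)\le Q_{\widehat{\mathbb P}_s}(h)+\mathcal D^{h,\mathcal H}_{f,\tau}\{\widehat{\mathbb P}_t\|\widehat{\mathbb P}_s\}
+\omega_\phi\big(R_{\mathbb P_t}(h^*)+\Delta^+(\mathcal G_*)\big).\tag{7}
$$

*The source term satisfies (4). The single random variable $\Delta^+(\mathcal G_*)$ satisfies (5) if the loss is bounded. For any loss it satisfies (6) and*

$$\tfrac12V_{n_t}(\mathcal G_*)\le\mathbb E\Delta^+(\mathcal G_*)\le C\big(U_{n_t}(\mathcal G_*)+V_{n_t}(\mathcal G_*)\big).$$

*In particular, if $\ell\le B$, then with probability at least $1-\delta$, for all $h$, all $L_1$, and all admissible $(f,\tau)$ with $\tau$ $L_1$-Lipschitz,*

$$
\begin{aligned}
R^\tau_{\mathbb P_t}(h)\le{}&Q_{\widehat{\mathbb P}_s}(h)+\mathcal D^{h,\mathcal H}_{f,\tau}\{\widehat{\mathbb P}_t\|\widehat{\mathbb P}_s\}+L_1R_{\mathbb P_t}(h^*)\\
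&+2L_1\widehat{\mathcal R}_{n_t}(\mathcal G_*)+\frac{L_1B}{\sqrt{n_t}}\Big(2C_0+3\sqrt{\tfrac12\ln\tfrac2\delta}\Big).
\end{aligned}\tag{8}
$$

*Remark 3.8 (Comparison with (1)–(2)).* In (8), the source term, the residual and the target complexity are each no larger than their counterparts. The source complexity and $L_2$ do not appear, and $(f,\tau)$ may depend on both samples. Substituting the finite-class, covering-number and VC estimates of $\widehat{\mathcal R}_{n_t}$ gives the same improvement of Theorems 3.7 and 3.10–3.12 of Cheng et al. (2026).

The first estimate in (4) also needs no source complexity, because $R_{\widehat{\mathbb P}_s}(h^*)$ is the sample mean of one fixed function. To make the target complexity observable, replace $\mathcal G_*$ by $\mathcal G_\Delta$.

**Proposition 3.9 (Sharpness).** *Take any target problem with $|\mathcal H|\ge2$, $R_{\mathbb P_t}(h^*)=0$, $\ell(y,y)=0$, and $\mathcal G_*$ pointwise bounded. One can adjoin a source domain such that, for every sample,*

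$$
\sup_{h,\ f,\ \tau\in\mathcal T}\Big\{R^\tau_{\mathbb P_t}(h)-Q_{\widehat{\mathbb P}_s}(h)-\mathcal D^{h,\mathcal H}_{f,\tau}\{\widehat{\mathbb P}_t\|\widehat{\mathbb P}_s\}\Big\}=\Delta^+(\mathcal G_*),
$$

*where the supremum is over admissible pairs. Consequently, the coefficient $2$ of the Rademacher term in (8) cannot be lowered, even with any other distribution-free remainder that tends to zero.*

Learning the transform can change the rate for unbounded losses. Suppose that $\mathcal G_*=\{0,g\}$ and $\mathbb P_t(g>u)=(u\ln u)^{-2}$ for large $u$. Then $g$ has finite variance, so each fixed Lipschitz transform has expected error $O(n_t^{-1/2})$. Yet $\sqrt{n_t}\,\mathbb E\Delta^+\to\infty$ by Lemma A.2.

## 4. Adaptive Selection of the Divergence and Transform

Since (7) holds simultaneously, it covers the likelihood-based selection of $f$ in Cheng et al. (2026), gradient training of $\tau$, and direct minimization of the bound. The discrepancy reported after selection is also accurate.

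**Corollary 4.1.** *Let $\Delta_s^\pm,\Delta_t^\pm$ denote $\Delta^\pm(\mathcal G_\Delta)$ in the two domains. Simultaneously for all $h$ and all admissible $(f,\tau)$ for which $\tau$ and $\psi$ have moduli and both discrepancies are finite,*

$$
-\omega_\tau(\Delta_t^-)-\omega_\psi(\Delta_s^+)
\le\mathcal D^{h,\mathcal H}_{f,\tau}\{\mathbb P_t\|\mathbb P_s\}-\mathcal D^{h,\mathcal H}_{f,\tau}\{\widehat{\mathbb P}_t\|\widehat{\mathbb P}_s\}
\le\omega_\tau(\Delta_t^+)+\omega_\psi(\Delta_s^-).
$$

For Lipschitz maps, (5) gives the leading terms $2L_1\widehat{\mathcal R}_{n_t}(\mathcal G_\Delta)+2L_1L_2\widehat{\mathcal R}_{n_s}(\mathcal G_\Delta)$. These are the coefficients that Lemma 3.5 of Cheng et al. obtains for one fixed pair.

If only one risk $R^\phi$ is wanted, with Lipschitz $\phi$ fixed beforehand, ordinary contraction suffices. The chain rule is needed when the evaluated transform is itself learned, as in (8), and for the learned discrepancy.

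## 5. Other Related Work

**Contraction and chain rules.** For functions bounded by $B$ and all 1-Lipschitz transforms with a fixed value at zero, Golowich et al. (2018, Theorem 4) bound the composite complexity by $c(\ln^{3/2}n\cdot\widehat{\mathcal R}_n+B/\sqrt n)$. Chu and Raginsky (2023, Proposition 2) remove the logarithm. They extend Maurer's (2016) Gaussian chain rule by using the Bednorz–Latała theorem.

Our proof uses an interpolation in the style of Slepian's lemma. It also borrows the use of exponential perturbations to make near-ties unlikely from Kalai and Vempala (2005). The new step is a multiscale perturbation whose cost to each function depends only on that function's own tail.

**Uniform Wasserstein convergence.** For a single function, the role of the Lorentz integral is due to del Barrio et al. (1999), and Bobkov and Ledoux (2019) give two-sided estimates. Leqi et al. (2022) and Bartl and Mendelson (2023) study distribution functions uniformly over classes.

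Boedihardjo (2024) studies the max-sliced distance $W_{1,1}$, for which $\mathcal G$ is the unit ball of the separable dual of a Banach space. For every integrable law $\mu$ on such a space, Theorem 3.6 closes the gap between his bounds:

$$
\mathbb E\,W_{1,1}(\mu,\widehat\mu)\asymp\mathbb E\Big\|\frac1n\sum_iX_i-\mathbb EX\Big\|+\sup_{\|v\|_*\le1}\mathbb E\,W_1(v_\#\mu,v_\#\widehat\mu).
$$

**Localized discrepancies.** Zhang et al. (2020) and Wang and Mao (2024) restrict the critic to hypotheses with small source risk. The two approaches can be combined, since (3) and (7) remain valid for any critic class containing $h^*$. The triangle-inequality argument behind (3) is standard in this literature. Concave majorants also appear in Wasserstein robustness certificates (Chu, 2026).

## 6. Conclusion

We have tightened the transformed $f$-divergence bound and made it valid for every data-dependent choice of divergence and transform. For bounded losses, the leading coefficient of the target complexity does not increase. For arbitrary losses, the two-sided estimation error is equivalent to the sum of the separate costs of learning the hypothesis and learning the transform.

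**Limitations.** The constant $C_0$ is large and has not been optimized. As in the original theorem, the task loss must satisfy the triangle inequality. Our lower bounds concern the sampling error of the certificate, and are not minimax statements about all adaptation algorithms.

## A. Technical Lemmas

**Lemma A.1** (Standard inequalities; Ledoux and Talagrand, 1991; Mohri et al., 2018; Szarek, 1976).

1. *Symmetrization:* $\mathbb E\sup_g\pm(\mathbb E_{\mathbb P}g-\mathbb E_{\widehat{\mathbb P}}g)\le2\mathcal R_n(\mathcal G)$.
2. *Desymmetrization:* $\mathbb E\sup_g|\frac1n\sum_i\varepsilon_i(g(x_i)-\mathbb E_{\mathbb P}g)|\le2U_n(\mathcal G)$.
3. *Contraction:* $\widehat{\mathcal R}_n(\phi\circ\mathcal G)\le\widehat{\mathcal R}_n(\mathcal G)$ for each fixed 1-Lipschitz $\phi$.
4. *Concentration:* for a $[0,B]$-valued class and either sign, with probability at least $1-\delta$,
$$\sup_g\pm(\mathbb E_{\mathbb P}g-\mathbb E_{\widehat{\mathbb P}}g)\le2\widehat{\mathcal R}_n(\mathcal G)+3B\sqrt{\ln(2/\delta)/(2n)}.$$
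5. *Khinchin's inequality:* $\mathbb E|\sum_{i\le N}\varepsilon_i|\ge\sqrt{N/2}$.

**Lemma A.2** (cf. Bobkov and Ledoux, 2019). *Let $v(u)=\mathbb P(g>u)\mathbb P(g\le u)$ and $\Gamma=\int\min\{v,\sqrt{v/n}\}\,du$. Then*

$$\tfrac12\Gamma\le\mathbb E\,W_1(g_\#\widehat{\mathbb P},g_\#\mathbb P)=2\,\mathbb E\,W^+(g_\#\mathbb P,g_\#\widehat{\mathbb P})\le2\Gamma.$$

*Proof.* Fix $u$. The centered binomial variable $Z=n(\mathbb P-\widehat{\mathbb P})(g>u)$ has variance $\sigma^2=nv(u)$ and satisfies $\mathbb EZ^4\le3\sigma^4+\sigma^2$. We have $2\mathbb EZ_+=\mathbb E|Z|\le\min\{2\sigma^2,\sigma\}$. By Hölder's inequality,

$$\mathbb E|Z|\ge\sigma^2/\sqrt{3\sigma^2+1}\ge\tfrac12\min\{\sigma^2,\sigma\}.$$

Divide by $n$ and integrate. ∎

The next lemma shows that a failure of contraction between two transforms is visible on a coarse grid. A *scale* is a triple of integers $q=(m,j,r)$ with $j\ge0$ and $r\ge1$. We always write $k=j+r$, and set

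$$
\alpha_q=2^{m-j+1},\qquad\beta_q=2^{m-k+2},\qquad\rho_q=3r2^j.
$$

The *signature* of $\tau\in\mathcal T$ at scale $q$ is

$$\pi_q(\tau)=\big(\lfloor2^{k-m}\tau(p2^{m-j})\rfloor\big)_{p=1}^{2^j}.$$

Starting from $0$, its successive increments lie in $\{0,\dots,2^r\}$. Hence $\Sigma_q=\pi_q(\mathcal T)$ has at most $4^{r2^j}$ elements. Since $k\le r2^j$ and $16<e^3$,

$$|\Sigma_q|e^{-\rho_q}\le4^{-k}.\tag{9}$$

For $\lambda\in[0,1]$, write $\tau_\lambda(x)=(1-\lambda)\tau(x)+\lambda x$. In what follows, $\tau'$ denotes a second transform.

**Lemma A.3.** *Let $\lambda\in(0,1)$, $\tau,\tau'\in\mathcal T$ and $x,y\ge0$. Suppose that*

$$J:=\tau_\lambda(x)-\tau'_\lambda(y)\ge0,\qquad e:=[\tau(x)-x]-[\tau'(y)-y]>0.$$

*Then there is a scale $q$ such that:*

1. *$\max\{x,y\}>2^{m-1}$ and $\min\{x,y\}>2^{m-k}$;*
2. *$\pi_q(\tau)\ne\pi_q(\tau')$;*
3. *either $J\le\alpha_q$ and $e\le\beta_q$, or $J\le\beta_q$ and $e\le\alpha_q$.*

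*Proof.* Put $a=|x-y|$ and $d=\tau(x)-\tau'(y)-(x-y)_+$.

- If $x\ge y$, then $e=d>0$ and $J=a+(1-\lambda)d\le a+d$.
- If $x<y$, then $e=a+d$ and $J=(1-\lambda)d-\lambda a$. Thus $d>0$ and $J\le d$.

In both cases, $\tau-\tau'\ge d$ between $x$ and $y$. This follows from the Lipschitz property in the first case and from monotonicity in the second. Evaluating at $\min\{x,y\}$ gives $d\le\min\{x,y\}$, and hence $a+d\le\max\{x,y\}$.

Choose integers $m,j,k$ with

$$2^{m-1}<\max\{x,y\}\le2^m,\quad2^{m-j}\le a+d<2^{m-j+1},\quad2^{m-k}\le d/2<2^{m-k+1}.$$

Then $j\ge0$ and $k>j$, and assertions 1 and 3 hold.

The difference of two nondecreasing 1-Lipschitz maps is 1-Lipschitz. Therefore $\tau-\tau'\ge d/2\ge2^{m-k}$ on

$$[\min\{x,y\}-d/2,\ \max\{x,y\}+d/2]\subset(0,\infty).$$

This interval has length $a+d$, so it contains a positive multiple of $2^{m-j}$. If that multiple exceeds $2^m$, the interval also contains $2^m$. Thus it contains a point $p2^{m-j}$ with $1\le p\le2^j$. The signatures differ in that coordinate. ∎

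## B. Proofs

### B.1. Proof of Lemma 2.1

The members of $\mathcal T$ are the maps $\tau(x)=\int_0^xw$ with $0\le w\le1$. By Fubini's theorem,

$$\int\tau\,d(\mu-\mu')=\int_0^\infty w(u)\big(\mu(u,\infty)-\mu'(u,\infty)\big)\,du.$$

Maximizing over $w$ gives the first claim.

Let $(X,X')$ be the quantile coupling of $\mu,\mu'$. Then $\Pr(X'\le u<X)=(\mu(u,\infty)-\mu'(u,\infty))_+$, so $\mathbb E(X-X')_+=W^+(\mu,\mu')$. Since $\phi(X)-\phi(X')\le\omega_\phi((X-X')_+)$, Jensen's inequality gives the second claim. ∎

The supremum formula also shows that $W^+$ satisfies the triangle inequality, and that $W^+(\mu,\mu')\le\mathbb E(X-X')_+$ under every coupling.

### B.2. Proof of Theorem 3.1

Put $g=\ell(h,h^*)$, and let $\mu$ be the target law of $\ell(h,f_t)$. Since $\ell(h,f_t)\le g+\ell(h^*,f_t)$,

$$W^+(\mu,g_\#\mathbb P_t)\le R_{\mathbb P_t}(h^*).\tag{10}$$

Lemma 2.1 and $\phi\le\tau$ give

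$$R^\phi_{\mathbb P_t}(h)\le\mathbb E_{\mathbb P_t}\tau(g)+\omega_\phi(R_{\mathbb P_t}(h^*)).$$

Taking the critic $h^*$ in the discrepancy proves (3).

The first estimate in (4) follows from Lemma 2.1 and $g\le\ell(h,f_s)+\ell(h^*,f_s)$. The second follows by taking the critic $h^*$ in $\tilde R_{\mathbb P}(h)$. ∎

### B.3. Proof of Theorem 3.4

Identify $g$ with its vector of sample values. Put

$$N_g(u)=\#\{i:g_i>u\},\qquad\Lambda=\sup_g\int_0^\infty\sqrt{N_g(u)}\,du=\sqrt n\,\widehat\Lambda(\mathcal G).$$

For the lower bound, note that $\mathcal T$ contains the identity and that

$$\sup_{\tau\in\mathcal T}\sum_i\varepsilon_i\tau(g_i)=\int_0^\infty\Big(\sum_{i:g_i>u}\varepsilon_i\Big)_+du.$$

Khinchin's inequality now applies. The final assertion of the theorem follows from the upper bound together with this lower bound for singletons.

We turn to the upper bound. There are finitely many sign vectors, and we may choose a nearly maximizing pair for each. It therefore suffices to bound

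$$b=\mathbb E\max_{(g,\tau)\in\Theta}\sum_i\varepsilon_i\tau(g_i)$$

for a finite set $\Theta\subset\mathcal G\times\mathcal T$. Fix an order on $\Theta$ to break ties.

**Step 1: weights.** For a scale $q$, define

$$
N_q^+(g)=N_g(2^{m-1}),\qquad N_q^-(g)=N_g(2^{m-k}),
$$

$$
P_q(g)=\sqrt{N_q^+(g)}+2^{-k}\sqrt{N_q^-(g)},\qquad w_q=\sqrt{8\alpha_q\beta_q/\rho_q}.
$$

Since $N_g$ is nonincreasing, $\sum_m2^m\sqrt{N_g(2^m)}\le2\Lambda$. Thus $\sum_m2^mP_q(g)\le6\Lambda$ for fixed $j,r$. Moreover,

$$w_q\rho_q=\frac{8\alpha_q\beta_q}{w_q}=8\sqrt3\;2^m\,2^{-j/2}\sqrt r\,2^{-r/2}.$$

We have $\sum_{j\ge0}2^{-j/2}<3.42$, and Cauchy–Schwarz gives $\sum_{r\ge1}\sqrt r\,2^{-r/2}<4.47$. Consequently, for every $g\in\mathcal G$,

$$
\sum_qw_q\rho_qP_q(g)=\sum_q\frac{8\alpha_q\beta_q}{w_q}P_q(g)\le1300\Lambda.\tag{11}
$$

**Step 2: a nonpositive perturbation.** For each scale $q$ and integer $\nu\ge0$, define an inner and an outer layer:

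$$
I_{q,\nu}=\{g:4^\nu\le N_q^+(g)<4^{\nu+1}\},\qquad
O_{q,\nu}=\{g:N_q^-(g)\ge4^{\nu-k}\}.
$$

Since $N_q^-\ge N_q^+$, we have $I_{q,\nu}\subset O_{q,\nu}$.

Take mutually independent standard exponential variables $\xi_{q,\nu,\sigma}$, for $\sigma\in\Sigma_q$, and $\xi'_{q,\nu}$, all independent of the signs. Set

$$\zeta_{q,\nu}=\Big(\max_{\sigma}\xi_{q,\nu,\sigma}-\rho_q\Big)_+,$$

$$
Y(g,\tau)=\sum_{q,\nu}2^\nu w_q\Big[\mathbf 1_{\{g\in I_{q,\nu}\}}\big(\xi_{q,\nu,\pi_q(\tau)}-\rho_q-\xi'_{q,\nu}\big)-\mathbf 1_{\{g\in O_{q,\nu}\}}\zeta_{q,\nu}\Big].
$$

Every summand is nonpositive, because $I_{q,\nu}\subset O_{q,\nu}$. By (9), $\mathbb E\zeta_{q,\nu}\le|\Sigma_q|e^{-\rho_q}\le4^{-k}$. Also,

$$
\sum_{\nu:\,g\in I_{q,\nu}}2^\nu\le\sqrt{N_q^+(g)},\qquad
\sum_{\nu:\,g\in O_{q,\nu}}2^\nu\le2^{k+1}\sqrt{N_q^-(g)}.
$$

Using $\rho_q\ge2$ and (11), we obtain

$$0\le-\mathbb EY(g,\tau)\le\sum_qw_q\rho_qP_q(g)\le1300\Lambda.$$

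In particular, the series converges almost surely and in $L^1$.

Define the score and its expected maximum by

$$H_\lambda(g,\tau)=\sum_i\varepsilon_i\tau_\lambda(g_i)+Y(g,\tau),\qquad\Phi(\lambda)=\mathbb E\max_\Theta H_\lambda.$$

The unperturbed maximizer at $\lambda=0$ is independent of $Y$. Evaluating $H_0$ at that maximizer, and using $Y\le0$ at $\lambda=1$, gives

$$\Phi(0)\ge b-1300\Lambda,\qquad\Phi(1)\le n\widehat{\mathcal R}_n(\mathcal G).\tag{12}$$

**Step 3: near-ties are unlikely, given the winner.** Fix $\lambda\in(0,1)$. Let the *winner* $\hat\theta=(\hat g,\hat\tau)$ be the first maximizer of $H_\lambda$. Define two events.

- $\mathcal E^1_{q,\nu}(z)$: we have $\hat g\in I_{q,\nu}$, and some $(g',\tau')\in\Theta$ with $g'\in O_{q,\nu}$ and $\pi_q(\tau')\ne\pi_q(\hat\tau)$ scores within $z$ of the winner.
- $\mathcal E^2_{q,\nu}(z)$: we have $\hat g\notin O_{q,\nu}$, and some $(g',\tau')\in\Theta$ with $g'\in I_{q,\nu}$ scores within $z$ of the winner.

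Write $w=2^\nu w_q$. We claim that, for each $\theta=(g,\tau)\in\Theta$ and $a\in\{1,2\}$,

$$
\Pr\big(\hat\theta=\theta,\ \mathcal E^a_{q,\nu}(z)\big)\le\frac zw\Pr(\hat\theta=\theta).\tag{13}
$$

For $a=1$, we may assume $g\in I_{q,\nu}$. Condition on everything except $\xi=\xi_{q,\nu,\pi_q(\tau)}$. Increasing $\xi$ by $s$ increases $\zeta_{q,\nu}$ by some $s'\in[0,s]$. The scores change as follows:

- inner-layer pairs with the signature of $\tau$, including $\theta$, gain $w(s-s')\ge0$;
- all other outer-layer pairs lose $ws'$;
- all remaining pairs are unchanged.

For $a=2$, we may assume $g\notin O_{q,\nu}$. Condition on everything except $\xi=\xi'_{q,\nu}$. Increasing $\xi$ by $s$ lowers the inner-layer scores by $ws$ and changes no other score.

In both cases, the lead of $\theta$ over every pair is nondecreasing in $\xi$. Its lead over each competitor named in the event grows at rate $w$. Hence the values of $\xi$ for which $\theta$ wins form either the empty set or a half-line with left endpoint $\xi_0\ge0$. On that half-line, the event fails when $\xi>\xi_0+z/w$. Its conditional probability is thus at most

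$$e^{-\xi_0}(1-e^{-z/w})\le(z/w)e^{-\xi_0}.$$

Since $e^{-\xi_0}$ is the conditional probability that $\theta$ wins, (13) follows.

**Step 4: interpolation.** For each realization, $\max_\Theta H_\lambda$ is piecewise affine in $\lambda$. Outside finitely many points, its slope is $\sum_i\varepsilon_i(\hat g_i-\hat\tau(\hat g_i))$. These slopes are bounded, so

$$
\Phi(0)-\Phi(1)=\int_0^1\sum_i\mathbb E\big[\varepsilon_i(\hat\tau(\hat g_i)-\hat g_i)\big]\,d\lambda.\tag{14}
$$

Fix $\lambda\in(0,1)$ and $i$, and condition on everything except $\varepsilon_i$. Let $H^\pm$ be the scores for $\varepsilon_i=\pm1$. Denote the respective winners by $\theta=(g,\tau)$ and $\theta'=(g',\tau')$. Put

$$J_i=\tau_\lambda(g_i)-\tau'_\lambda(g'_i),\qquad e_i=[\tau(g_i)-g_i]-[\tau'(g'_i)-g'_i].$$

The $i$th term of the integrand in (14) equals $\frac12\mathbb Ee_i$. Moreover,

$$[H^+(\theta)-H^+(\theta')]+[H^-(\theta')-H^-(\theta)]=2J_i.$$

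Both brackets are nonnegative. Thus $J_i\ge0$, and under either sign the two pairs score within $2J_i$ of each other.

Let $\mathcal Z_q$ be the two-entry list $(2\alpha_q,\beta_q),(2\beta_q,\alpha_q)$. Define the nonnegative charge

$$
F_i=\sum_{q,\nu}\sum_{(z,c)\in\mathcal Z_q}c\Big[\mathbf 1_{\{\hat g_i>2^{m-1}\}}\mathbf 1_{\mathcal E^1_{q,\nu}(z)}+\mathbf 1_{\{\hat g_i>2^{m-k}\}}\mathbf 1_{\mathcal E^2_{q,\nu}(z)}\Big].
$$

We claim that

$$e_i\le F_i|_{\varepsilon_i=1}+F_i|_{\varepsilon_i=-1}.\tag{15}$$

This is immediate if $e_i\le0$. Otherwise, Lemma A.3 supplies a scale $q$ at which the signatures differ, and an entry $(z,c)\in\mathcal Z_q$ with $2J_i\le z$ and $e_i\le c$.

Call the pair with the larger $i$th coordinate *high* and the other *low*, resolving equality arbitrarily. The high coordinate exceeds $2^{m-1}$, so the high pair lies in $I_{q,\nu}$ for some $\nu\ge0$. The low coordinate exceeds $2^{m-k}$.

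- If the low pair lies in $O_{q,\nu}$, then $\mathcal E^1_{q,\nu}(z)$ occurs under the sign for which the high pair wins.
- Otherwise, $\mathcal E^2_{q,\nu}(z)$ occurs under the sign for which the low pair wins.

In either case the corresponding charge is at least $c$, which proves (15).

**Step 5: summing the charges.** By (15), the integrand in (14) is at most $\sum_i\mathbb EF_i$. Summing the coordinate indicators over $i$ produces $N_q^+(\hat g)$ and $N_q^-(\hat g)$. Apply (13) for each possible winner, and use $\sum_{(z,c)\in\mathcal Z_q}zc=4\alpha_q\beta_q$. This gives

$$
\sum_i\mathbb EF_i\le\mathbb E\sum_{q,\nu}\frac{4\alpha_q\beta_q}{2^\nu w_q}\Big[N_q^+(\hat g)\mathbf 1_{\{\hat g\in I_{q,\nu}\}}+N_q^-(\hat g)\mathbf 1_{\{\hat g\notin O_{q,\nu}\}}\Big].
$$

For fixed $q$, a vector $g$ lies in at most one inner layer, and there $2^{-\nu}N_q^+(g)\le2\sqrt{N_q^+(g)}$. The condition $g\notin O_{q,\nu}$ means $2^\nu>2^k\sqrt{N_q^-(g)}$, so

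$$\sum_{\nu:\,g\notin O_{q,\nu}}2^{-\nu}N_q^-(g)\le2\cdot2^{-k}\sqrt{N_q^-(g)}.$$

By (11),

$$\sum_i\mathbb EF_i\le\mathbb E\sum_q\frac{8\alpha_q\beta_q}{w_q}P_q(\hat g)\le1300\Lambda.$$

Hence $\Phi(0)-\Phi(1)\le1300\Lambda$. Together with (12), this yields $b\le n\widehat{\mathcal R}_n(\mathcal G)+2600\Lambda$. ∎

### B.4. Proof of Lemma 3.5

By Lemma 2.1, $\Delta^\pm(\mathcal G)$ are the two one-sided suprema of the empirical process indexed by $\mathcal T\circ\mathcal G$. Part (a) follows from Lemma A.1(4) and Theorem 3.4.

For (b), we may assume $M_n<\infty$. Then $Z:=\mathcal R_n(\mathcal T\circ\mathcal G)\le M_n$ is finite, and symmetrization gives $\mathbb E\Delta^\pm\le2Z$.

For an integer $N\ge0$, a real $a\ge0$ and $\gamma\in(0,1]$,

$$\sqrt N\le\min\{a,\sqrt a\}+\gamma(N-a)_++\frac{\mathbf 1_{\{N\ge1\}}}{2\gamma}.$$

This is trivial for $N=0$. For $N\ge1$, combine $\sqrt N\le\sqrt a+\sqrt{(N-a)_+}$ with $\sqrt a\le\min\{a,\sqrt a\}+\frac14$ and $\sqrt x\le\gamma x+\frac1{4\gamma}$.

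Apply this inequality with $N=N_g(u)$ and $a=n\mathbb P(g>u)$. Integrating over $u\ge0$, dividing by $n$ and taking suprema gives

$$\frac{\widehat\Lambda(\mathcal G)}{\sqrt n}\le\mathcal J_n+\gamma\Delta^-+\frac{\max_i\sup_gg(x_i)}{2\gamma n}.$$

Theorem 3.4 now implies

$$Z\le\mathcal R_n(\mathcal G)+C_0\mathcal J_n+2C_0\gamma Z+\frac{C_0M_n}{2\gamma n}.$$

Choose $\gamma=\eta/(6C_0)$ and move the term in $Z$ to the left. Since $(1-\eta/3)^{-1}\le1+\eta/2\le3/2$, we obtain (6). ∎

### B.5. Proof of Theorem 3.6

The distance $W_1$ dominates the difference of means, and the expectation of a supremum dominates the supremum of expectations. This proves the lower bound.

For the upper bound, assume that $U_n$ and $V_n$ are finite. Subtract a median from each $g$, which changes none of the three quantities in the statement. Let $\mathcal G'=\{g_+,g_-:g\in\mathcal G\}$.

Splitting its integral at zero shows that the $W_1$ error of $g$ is the sum of the errors of $g_+$ and $g_-$. Therefore

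$$\sup_{g\in\mathcal G}W_1(g_\#\widehat{\mathbb P},g_\#\mathbb P)\le2\Delta^+(\mathcal G')+2\Delta^-(\mathcal G').\tag{16}$$

We bound the three terms of (6) for $\mathcal G'$.

Every $g'\in\mathcal G'$ satisfies $\mathbb P(g'>u)\le\frac12$ for $u\ge0$. Lemma A.2 therefore gives

$$\mathcal J_n(\mathcal G')\le4V_n.$$

Since $p/\sqrt n\le\min\{p,\sqrt{p/n}\}$ for $p\in[0,1]$, it follows that $|\mathbb E_{\mathbb P}g|/\sqrt n\le4V_n$ for all $g\in\mathcal G$. Desymmetrization gives

$$A:=\mathbb E\sup_{g\in\mathcal G}\Big|\frac1n\sum_i\varepsilon_ig(x_i)\Big|\le2U_n+4V_n.$$

Apply ordinary contraction separately to the positive and negative parts of $\mathcal G\cup\{0\}$. Both resulting suprema are nonnegative, so their sum dominates the supremum over $\mathcal G'$. Thus

$$\mathcal R_n(\mathcal G')\le2A.$$

Finally, Jensen's inequality gives $\mathbb E_\varepsilon|\sum_j\varepsilon_jg(x_j)|\ge|g(x_i)|$ for every $g$ and $i$. Hence

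$$M_n(\mathcal G')\le nA.$$

Inserting these estimates into (6) with $\eta=1$, and then into (16), proves the upper bound.

For the rate criterion, use Lemma A.2 and monotone convergence. The quantity $\sqrt n\,V_n$ is within a factor of two of a sequence that increases to $\sup_g\int\sqrt{\mathbb P(g>u)\mathbb P(g\le u)}\,du$. ∎

### B.6. Proof of Theorem 3.7

Use the notation of Section B.2. By (10) and the triangle inequality for $W^+$,

$$W^+(\mu,g_\#\widehat{\mathbb P}_t)\le R_{\mathbb P_t}(h^*)+\Delta^+(\mathcal G_*).$$

Lemma 2.1 gives

$$R^\phi_{\mathbb P_t}(h)\le\mathbb E_{\widehat{\mathbb P}_t}\tau(g)+\omega_\phi\big(R_{\mathbb P_t}(h^*)+\Delta^+(\mathcal G_*)\big).$$

Taking the critic $h^*$ in the empirical discrepancy proves (7). The argument is deterministic, so it applies to all $(h,f,\tau,\phi)$ at once.

The upper bounds on $\Delta^+$ come from Lemma 3.5 and Theorem 3.6. The lower bound comes from Lemma A.2. For (8), take $\phi=\tau$ and $\omega_\phi(r)=L_1r$, and use $\widehat\Lambda\le B$ in (5). ∎

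### B.7. Proof of Proposition 3.9

Fix a label $y_0$. For each $h\ne h^*$, attach a new label $y_h$ to $y_0$ by an edge of length one, and extend $\ell$ by path lengths. Let the source be a point mass at a new input $x_0$. Set $h^*(x_0)=f_s(x_0)=y_0$ and $h(x_0)=y_h$. The target problem is unchanged.

By (7), the supremum in the statement is at most $\Delta^+(\mathcal G_*)$. For the reverse inequality, fix $h\ne h^*$ and a strictly increasing $\tau\in\mathcal T$. Put $g=\ell(h,h^*)$, $c=\tau(1)$, and

$$f_\kappa(u)=c(u-1)+\kappa(u-1)^2,\qquad\kappa>0.$$

The conjugate $f_\kappa^*$ is finite, is at least $c-\kappa$ everywhere, and equals $c$ at $c$. For $v>c$, it is at least $c+(v-c)^2/(4\kappa)$.

Thus $Q_{\widehat{\mathbb P}_s}(h)=c$. The critics contribute as follows to the sum of $Q_{\widehat{\mathbb P}_s}(h)$ and the empirical discrepancy.

- The critic $h^*$ contributes $\mathbb E_{\widehat{\mathbb P}_t}\tau(g)\ge0$.
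- The critic $h$ contributes at most $\kappa$.
- Every other critic has source disagreement $2$ with $h$. Since $\tau(2)>c$ and target disagreements are bounded on the sample, these contributions tend to $-\infty$ uniformly as $\kappa\to0$.

The sum therefore tends to $\mathbb E_{\widehat{\mathbb P}_t}\tau(g)$. Also $R^\tau_{\mathbb P_t}(h)=\mathbb E_{\mathbb P_t}\tau(g)$, because $R_{\mathbb P_t}(h^*)=0$. Every $\tau\in\mathcal T$ is the limit of the strictly increasing maps $\tau_\lambda$ as $\lambda\downarrow0$. Taking suprema and using Lemma 2.1 proves the equality.

For the last claim, let the target be uniform on $n_t^2$ points. Let $\mathcal H$ contain all binary functions, with $h^*=f_t=0$. The indicator of the unsampled points gives $\Delta^+\ge1-1/n_t$, whereas $\widehat{\mathcal R}_{n_t}(\mathcal G_*)\le\frac12$. All losses in the construction are at most $2$. A coefficient below $2$ with a vanishing remainder therefore fails for large $n_t$. ∎

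### B.8. Proof of Corollary 4.1

For each critic $h'$, apply Lemma 2.1 to the laws of $g=\ell(h,h')$ in each domain:

$$
\mathbb E_{\mathbb P_t}\tau(g)-\mathbb E_{\mathbb P_s}\psi(g)
\le\mathbb E_{\widehat{\mathbb P}_t}\tau(g)-\mathbb E_{\widehat{\mathbb P}_s}\psi(g)+\omega_\tau(\Delta_t^+)+\omega_\psi(\Delta_s^-).
$$

Taking the supremum over $h'$ gives the upper bound. Exchanging the population and empirical measures gives the lower bound. ∎
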